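\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pr}{\mathsf{pr}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\oa}{{\overline{\alpha}}}
\newcommand{\ob}{{\overline{\beta}}}
\newcommand{\vx}[1]{\mathbf{#1}}
\newcommand{\half}{\tfrac12}

\title{A Parity Game Tale of Many Digits:\\
The Worst Case of Tangle Learning is $n^{\Theta(\sqrt n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parity games are the combinatorial core of model checking and synthesis for the modal mu-calculus, and several of the best solvers in practice are built from attractors. Van Dijk's Two Counters games force two such solvers, priority promotion and tangle learning, to take $2^{\Omega(\sqrt n)}$ steps on $n$ vertices.

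We raise the lower bound for tangle learning to $n^{\Omega(\sqrt n)}$ and prove the matching upper bound $n^{O(\sqrt n)}$. In terms of the number $m$ of edges, the worst case is $2^{\Theta(\sqrt{m\log m})}$. These results hold for the standard, alternating and on-the-fly versions of the algorithm. For priority promotion, including region recovery and delayed promotion, the same construction gives the lower bound $\Omega(2^{n/16})$ on games with $O(n)$ edges. All lower bounds concern the algorithms without preprocessing.
\end{abstract}

\section{Introduction}

In a parity game, players Even and Odd push a token through a finite directed graph forever. The vertices carry integer priorities, and Even wins exactly when the largest priority visited infinitely often is even. Many questions in verification and synthesis reduce to finding the winner.

Quasi-polynomial algorithms have been known since 2017~\cite{CJKLS}, and polynomial bounds have recently been announced~\cite{Poly}. Practice has favoured three other algorithms~\cite{Oink,TL}: the recursive algorithm~\cite{Zielonka}, priority promotion~\cite{PP} and tangle learning~\cite{TL}. All three split the game into attractors and refine this splitting repeatedly. Tangle learning also remembers the winning substructures that it meets, called tangles, which makes hard instances difficult to build.

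Van Dijk~\cite{TC} found a family that is hard for all three. His Two Counters game with $N$ bits has $\Theta(N^2)$ vertices and takes $\Omega(2^N)$ steps, as he shows by experiments and proof sketches. To our knowledge, the resulting bound $2^{\Omega(\sqrt n)}$ is still the best published one for tangle learning and for the refined promotion policies, and no subexponential upper bound has been published for tangle learning. We determine the worst case of tangle learning up to a constant factor in the exponent.

\begin{theorem}\label{thm:tl}
For standard, alternating and on-the-fly tangle learning without preprocessing, the worst-case number of learned tangles and the worst-case running time are
\begin{enumerate}
\item[(a)] $n^{\Theta(\sqrt n)}$ on games with at most $n$ vertices;
\item[(b)] $2^{\Theta(\sqrt{m\log m})}$ on games with at most $m$ edges.
\end{enumerate}
\end{theorem}

So the square root cannot be removed for tangle learning. For priority promotion it can. We recall the policies named below in Section~\ref{sec:pp}.

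\begin{theorem}\label{thm:pp}
For every $k\ge1$ there is a game with $n=32k+2$ vertices and $O(n)$ edges on which priority promotion without preprocessing performs at least $2^{(n-2)/16}$ promotions, under each of the policies PP, PP+, RR, DP and RRDP.
\end{theorem}

All lower bounds come from one parameterized game, a counter with $k$ digits in base $B$. From~\cite{TC} we take the idea that the players advance in turns by removing each other's distractions. From there, and indirectly from Friedmann~\cite{Snare}, we also take the idea that a tangle records the more significant digits in its choice of path. We add two ingredients. The first is a digit that runs through $B$ values while reusing only three recording paths. The second is a network, shared between the digits, in which a path of constant length records $\Omega(\log k)$ bits.

The upper bounds balance small tangles, of which there are few, against large tangles, which give much progress. Jurdzi\'nski, Paterson and Zwick~\cite{JPZ} used this balance for dominions, by adding an exhaustive search to the recursive algorithm. We show that tangle learning achieves it without modification.

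\section{Preliminaries}

A parity game is a directed graph $(V,E)$ with $n$ vertices and $m$ edges in which every vertex $x$ has a successor, an owner and a priority $\pr(x)\in\mathbb N$. We identify Even with $0$ and Odd with $1$, write $\oa=1-\alpha$, and call a vertex owned by $\alpha$ an \emph{$\alpha$-vertex}. We put $[B]=\{0,\dots,B-1\}$. Logarithms are binary.

The \emph{$\alpha$-attractor} of a set in a subgame is obtained by repeatedly adding $\alpha$-vertices with a successor in the set, and $\oa$-vertices all of whose successors in the subgame are in the set. An \emph{escape} of a set $U$ assigned to player $\alpha$ is a vertex outside $U$ that is a successor of an $\oa$-vertex of $U$. A \emph{dominion} of $\alpha$ is a set in which $\alpha$ can keep the token and win.

The next definition covers the partitions computed by both algorithms. A map $\rho$ gives every vertex a \emph{level} $\rho(x)\ge\pr(x)$, which is a priority of the game. The \emph{colour} of $x$ is the player $\rho(x)\bmod2$. The nonempty sets $Z_q=\rho^{-1}(q)$ are the \emph{regions}. A vertex with $\rho(x)=\pr(x)$ is a \emph{top}.

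\begin{definition}
The map $\rho$, with a partial strategy $\sigma$, is a \emph{decomposition} if the following hold.
\begin{enumerate}
\item[(D1)] Every vertex $x$ has a successor of level at most $\rho(x)$. No successor of level above $\rho(x)$ has the owner of $x$ as its colour.
\item[(D2)] Let $x$ have colour $\alpha$ and not be a top. If $x$ is an $\alpha$-vertex, then $\sigma(x)$ is a successor of the same level. Otherwise $x$ has no successor of lower level.
\end{enumerate}
\end{definition}

Repeatedly removing the attractor of the highest remaining priority gives a decomposition. The vertices below any given level form a subgame, on which $\rho$ is again a decomposition. A top of colour $\alpha$ is \emph{open} if it is an $\alpha$-vertex without a successor in its region, or an $\oa$-vertex with a successor of lower level. A region is \emph{closed} if it has no open top.

\begin{lemma}\label{lem:prop}
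Let $\pr(x)<\lambda$, and let $Y$ be the set of vertices of colour $\alpha$ and level at least $\lambda$. If $x$ is an $\alpha$-vertex with a successor in $Y$, or if all successors of $x$ are in $Y$, then $x\in Y$.
\end{lemma}
\begin{proof}
By (D1) we have $\rho(x)\ge\lambda$, so $x$ is not a top. Suppose that its colour is $\oa$. If $x$ is an $\oa$-vertex, then $\sigma(x)\notin Y$. If it is an $\alpha$-vertex, then all its successors have colour $\oa$, by (D1) and (D2). Both contradict the hypothesis.
\end{proof}

The \emph{support graph} consists of the vertices that are not tops. Inside a region of colour $\alpha$, it has the edges $x\to\sigma(x)$ of the $\alpha$-vertices and all edges of the $\oa$-vertices. It has no edges between regions. A \emph{knot} is a set that is strongly connected in the support graph and contains a cycle. Ordinary attraction creates no knots, because the support edges of an attracted vertex lead to vertices added before it.

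\section{Priority Promotion}\label{sec:pp}

Priority promotion~\cite{PP} computes regions from the top down until it meets a closed region $Z$. If $Z$ has no escape, it is a dominion. Otherwise $Z$ is \emph{promoted} to the lowest level $p$ of its escapes. The regions above $p$ stay as they are, and $Z_p$ becomes the attractor of $Z_p\cup Z$. Each lower region $Z_q$ is then rebuilt as the attractor of a \emph{seed}, which consists of the remaining vertices of priority $q$ and a kept part of the old $Z_q$.

The policies differ in what they keep. PP keeps nothing. PP+~\cite{DP} keeps what is left of the regions of the promoting player. RR~\cite{RR} keeps what is left of any region whose old strategy is still valid. We use only their common invariant, that a seed is a region under its old strategy: at a kept vertex that is not a top, $\sigma$ stays in the seed and the opponent has no edge to the rest of the subgame. Our proofs apply to every policy with this property. If the algorithm stops above the lowest region, we complete its decomposition by the same rule for the analysis.

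The delayed policy DP~\cite{DP}, and its combination RRDP with RR, may postpone a promotion until the lower regions have been inspected. In our games the only closed region will always be the lowest one. There is then a single candidate promotion, and it is performed at once.

\begin{lemma}\label{lem:ppknots}
After $Z$ is promoted to $p$, every knot of level $q$ was already a knot of level $q$, or else $q=p$ and the knot lies in $Z$.
\end{lemma}
\begin{proof}
Regard $Z_p\cup Z$ as the seed of level $p$. No support edge leads from a seed to a newly attracted vertex, so every knot lies in a seed. Kept vertices retain their strategy, and by (D2) no support edge leads from the old $Z_p$ to $Z$.
\end{proof}

\section{Tangles and Tangle Learning}\label{sec:tl}

\begin{definition}[\cite{TL}]
An \emph{$\alpha$-tangle} is a nonempty set $T$ with a choice of successor in $T$ for each of its $\alpha$-vertices, such that the resulting graph on $T$ is strongly connected and $\alpha$ wins all its cycles. Here $\alpha$ is the parity of the highest priority in $T$.
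\end{definition}

Tangle learning keeps a set of known tangles and works in \emph{rounds}. A round decomposes the game from the top down with the \emph{tangle attractor}. This is the $\alpha$-attractor with one more rule: it absorbs a known $\alpha$-tangle that lies in the current subgame once all its escapes in that subgame have been absorbed. The newly added $\alpha$-vertices take the strategy of the tangle. The result is a decomposition. No support edge leads to a vertex added in a later step, so every knot of colour $\alpha$ lies in a known $\alpha$-tangle.

The round then learns some pairwise disjoint tangles. Each lies in a region of its own player, contains a top, and has all its escapes in higher regions~\cite[Lemmas 4 and 5]{TL}. In particular it contains no open top. A learned tangle without escapes is a dominion, and is removed from the game together with its attractor. A \emph{phase} is the sequence of rounds up to the next such removal. No tangle is forgotten during a phase.

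The variants in~\cite{TL,TC} differ only in which tangles a round learns. Every round learns at least one, except that the alternating variant has an idle round when it changes player. Two idle rounds never follow each other, since the lowest region always yields a tangle~\cite[Lemma 6]{TL}, so we ignore them. Our proofs allow any choice of tangles and any order of attraction.

\begin{lemma}\label{lem:progress}
Consider a round that finds no dominion. For each learned tangle take the lowest level of its escapes. Let $p$ be the largest of these levels, attained by $T$. Then $T$ is disjoint from $Z_p$, and no previously known tangle has the same vertex set as $T$. The next decomposition has the same regions above $p$, and its region of level $p$ contains $Z_p\cup T$.
\end{lemma}
\begin{proof}
The tangle $T$ lies below level $p$, and by (D1) its player is $p\bmod2$. The player and the escapes of a tangle depend only on its vertex set, so a known tangle on this set would have been absorbed by $Z_p$.

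Let $q>p$, and suppose that the regions above $q$ are unchanged. Every new tangle has an escape of level below $q$. Hence $Z_q$ is still closed under the tangle attractor, and it is unchanged too. At level $p$ the subgame is therefore the same as before. The attractor is monotone in the set of known tangles, so it contains $Z_p$, and then it absorbs $T$.
\end{proof}

\section{A Tale of Many Digits}\label{sec:game}

Fix $k\ge1$ and $B\ge2$. The game has digits $1,\dots,k$, of which digit $1$ is the most significant. In each digit one player leads and the other follows, and the roles alternate from digit to digit.

A digit goes from $v$ to $v+1$ in two half steps. First the leader finds a tangle. It attracts a high-priority vertex that was distracting the follower, and causes all later digits to be absorbed by the leader's regions. Then the follower finds a tangle. This releases the later digits, which restart from zero. It also releases the leader's previous tangle, whose vertices are used again for the next value.

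\subsection{Networks}

Networks make old tangles useless after a restart.

\begin{definition}
A \emph{network} for player $\beta$, with $k$ lines and $B$ settings, is an acyclic graph in which every edge joins vertices of different owners. It has a source and a sink for each \emph{line} $g\in\{1,\dots,k\}$. For each \emph{setting} $v\in[B]$ it has vertex-disjoint paths $\pi_{1,v},\dots,\pi_{k,v}$, where $\pi_{g,v}$ leads from the source to the sink of line $g$, such that the following hold.
\begin{enumerate}
\item[(N1)] Let $x\to x'$ be an edge with $x\in\pi_{g,v}$ and $x'\in\pi_{g',v}$ that is not an edge of these paths. Then $g<g'$ if $x$ is a $\beta$-vertex, and $g>g'$ otherwise.
\item[(N2)] If $v\ne v'$, then $\pi_{g,v}\ne\pi_{g,v'}$.
\end{enumerate}
\end{definition}

By (N1), no path $\pi_{g,v}$ has a chord. We may discard some of the lines, and we always delete the vertices that lie on no remaining path. We write $\on(x)$ for the nonempty set of settings in which $x$ lies on a path.

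\begin{lemma}\label{lem:networks}
Both players have networks with $k$ lines and
\begin{enumerate}
\item[(a)] $O(k)$ vertices and $B$ settings, where $B\le k$ and $\log B=\Omega(\log k)$, for all large $k$;
\item[(b)] $O(kb)$ edges, $2^b$ settings and at most $2b+1$ distinct sets $\on(x)$, for all $b\ge1$.
\end{enumerate}
\end{lemma}

Part (b) is the selector of~\cite{TC}. Part (a) combines two classical devices: Behrend's points on a sphere~\cite{Behrend}, which underlie the induced matchings of Ruzsa and Szemer\'edi~\cite{RS}, and the partition of the hypercube into induced matchings (see~\cite{FHS}). We use the hypercube to rearrange the lines, so that the unwanted edges of the sphere construction all point in the direction that (N1) permits.

\begin{proof}
For (b), give each line its own chain of $b$ diamonds, with alternating owners. The bits of $v$ choose the branches.

For (a), let $D\ge4$. The vectors in $[D]^D$ have at most $D^3$ distinct norms, so there is a set $A\subseteq[D]^D$ of $B=D^{D-3}$ vectors of equal norm. These are the settings. We first build a network with $k_D=D^4\cdot D^{2D}\cdot2^D$ lines. The lines are the triples
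\[
(\delta,y,z)\in[D^4]\times[D^2]^D\times\{0,1\}^D,
\]
numbered in nondecreasing order of $\delta$. The bits of $z$ are indexed by $[D]$, and $e_s$ is the $s$th unit vector. Each of the layers $0,\dots,9$ is a copy of
\[
\{0,1\}\times[2D^4]\times[D^2+D]^D\times\{0,1\}^D.
\]
For $c\in[4]$, the following edges are present whenever their target exists.
\begin{center}
\begin{tabular}{lll}
\toprule
Layers & Edge from $(i,o,y,z)$ to & For all\\
\midrule
$2c\to2c+1$ & $(i',o,y,z)$ & $i'\in\{0,1\}$\\
$2c+1\to2c+2$ & $(i,\,o+sD^c,\,y,\,z\oplus e_s)$ & $s\in[D]$\\
$8\to9$ & $(i,\,o,\,y+a',\,z)$ & $a'\in A$\\
\bottomrule
\end{tabular}
\end{center}
Layers $10,\dots,18$ are copies of layers $8,\dots,0$, and the edges after layer $9$ are the reversed copies of those before it. Player $\beta$ owns the even layers.

Fix a setting $a$ and a line $(\delta,y,z)$. Since $\langle a,y\rangle<D^4$, we can write $\langle a,y\rangle=\sum_{c\in[4]}s_cD^c$ with $s_c\in[D]$. The path starts at $(0,\delta,y,z)$. For $c=0,\dots,3$, it sets $i$ to bit $s_c$ of its present $z$ and then takes the edge with $s=s_c$. It reaches layer $8$ with $o=\delta+\langle a,y\rangle$, takes the edge with $a'=a$, and continues along its own mirror image.

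The numbers $s_c$ depend only on $a$ and $y$. So every step acts injectively on the triples $(o,y,z)$, and the paths are disjoint. The vertex in layer $9$ contains $y+a$, which gives (N2).

For (N1), consider an edge between two vertices used in setting $a$. An edge of the first kind preserves $(o,y,z)$, so it is a path edge. For an edge of the second kind, both ends have the same $i$ and $y$, and hence the same $s_c$. Bit $s_c$ of $z$ equals $i$ at the source and differs from $i$ at the target. Thus $s=s_c$, and this is a path edge too. Finally, take an edge of the third kind with $a'\ne a$, from line $(\delta,y,z)$ to line $(\delta',y',z')$. Then $y+a'=y'+a$ and $\delta+\langle a,y\rangle=\delta'+\langle a,y'\rangle$, so
\[
\delta'-\delta=\langle a,a-a'\rangle=\half\|a-a'\|^2>0.
\]
This edge goes from a $\beta$-vertex to a later line. Its mirror image goes from a $\ob$-vertex to an earlier line. This proves (N1).

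Each layer has $4(1+1/D)^Dk_D\le11k_D$ vertices. Given $k$, take the largest $D$ with $k_D\le k$, use $\lceil k/k_D\rceil$ disjoint copies, and discard the surplus lines. This takes $O(k)$ vertices. We have $B\le k$ and $\log k<\log k_{D+1}=O(D\log D)=O(\log B)$.
\end{proof}

\subsection{Digits}

Put $P_j=(k-j+1)(2B+3)$ for $0\le j\le k$. The \emph{leader} of digit $j$ is $\alpha=P_j\bmod2$. The \emph{band} of digit $j$ consists of the priorities
\[
l_u=P_j+2u+1\quad(0\le u<B),\qquad h_u=P_j+2u+2\quad(0\le u\le B).
\]
They satisfy $P_j<l_0<h_0<l_1<\dots<l_{B-1}<h_{B-1}<h_B<P_{j-1}$, and the $h_u$ have parity $\alpha$. Table~\ref{tab:digit} lists the vertices of the digit. The \emph{flags} are the distractions in the sense of~\cite{TC}.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Kind & Vertex & Owner & Priority & Successors\\
\midrule
flags & $\vx h_u$, $u\in[B]$ & $\alpha$ & $h_u$ & $\vx f$\\
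 & $\vx h_B$ & $\alpha$ & $h_B$ & $\vx t_0,\vx t_1$ of digit $j-1$ ($\vx r$ if $j=1$)\\
 & $\vx l_u$, $u\in[B]$ & $\alpha$ & $l_u$ & $\vx t_{u+1}$; and $\vx l_{u+1}$ if $u<B-1$\\
\midrule
hubs & $\vx t_i$, $i\in\{0,1\}$ & $\oa$ & $2-\alpha$ & all $\vx y_u$ with $u\equiv i\pmod2$\\
 & $\vx f$ & $\alpha$ & $2-\oa$ & all $\vx z_u$\\
\midrule
spokes & $\vx y_{-1}$ & $\alpha$ & $0$ & $\vx k_\oa$\\
 & $\vx y_0$ & $\alpha$ & $0$ & $\vx h_0$, $\vx k_\oa$\\
 & $\vx y_u$, $1\le u\le B$ & $\alpha$ & $0$ & $\vx h_u$; and $\vx y_0$ ($u$ even) or $\vx y_{-1}$ ($u$ odd)\\
 & $\vx z_u$, $u\in[B]$ & $\oa$ & $0$ & $\vx l_u$; and $\vx z_0$ if $0<u<B-1$\\
\midrule
gates & $\vx g_{\alpha,u}$, $u\in[B]$ & $\oa$ & $0$ & $\vx h_u$; and $\vx l_{u-1}$ if $u>0$\\
 & $\vx g_{\oa,u}$, $u\in[B]$ & $\alpha$ & $0$ & $\vx l_u$; and $\vx h_{u-1}$ if $u>0$\\
 & $\vx s_{\beta,S}$ & $\beta$ & $0$ & all $\vx g_{\beta,u}$ with $u\in S$\\
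\bottomrule
\end{tabular}
\caption{Digit $j$ with leader $\alpha$, before the edges (E1)--(E4) are added. Indices of $\vx t$ are read modulo $2$. The gates $\vx k_\beta=\vx s_{\beta,[B]}$ are always present, and the other $\vx s_{\beta,S}$ only if (E2) uses them.}
\label{tab:digit}
\end{table}

Each hub forms a \emph{loop} with its spokes. The loops of $\vx t_0$ and $\vx t_1$ belong to $\alpha$, and their \emph{entries} are $\vx y_0$ and $\vx y_{-1}$. The loop of $\vx f$ belongs to $\oa$, and its entry is $\vx z_0$. So the player of a loop owns its spokes, and the opponent owns its hub.

Sort all loops into six classes, by their player and the name of their hub. Loops of one class lie at least two digits apart. For each class, digit $j$ contains a network with $B$ settings for the player of that class. Its line $g$ is kept if $g>j$ and digit $g$ has a loop in the class, and is assigned to that loop. Network vertices have priority $0$. We add the following edges in each digit $j$.
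\begin{enumerate}
\item[(E1)] For each loop, we join in series its entry, its lines in digits $j-1,j-2,\dots,1$, and its hub. Each line is entered at its source and left at its sink. For $j=1$ this is one edge from the entry to the hub.
\item[(E2)] Each $\beta$-vertex $x$ of a network of digit $j$ has an edge to the gate $\vx s_{\ob,\on(x)}$ of digit $j$.
\item[(E3)] If $j>1$, each hub and spoke owned by $\beta$ has an edge to $\vx k_\ob$ of digit $j-1$.
\item[(E4)] If $j<k$, then $\vx y_0$ and $\vx y_{-1}$ have an edge to $\vx l_{B-1}$ of digit $j+1$.
\end{enumerate}
Finally there is a \emph{root} loop. If $\alpha$ leads digit $1$, this loop belongs to $\oa$. It has a hub $\vx r$, owned by $\alpha$ and of priority $2-\oa$, and an entry $\vx r'$, owned by $\oa$ and of priority $0$. Its edges are $\vx r\to\vx r'$, $\vx r'\to\vx r$, and $\vx r'\to\vx l_{B-1}$ of digit $1$.

The \emph{plain game} is the same game without networks, so that (E1) always joins the entry directly to the hub. In both games, every cycle contains a hub or a flag.

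\subsection{Counter tangles}

Values $v_1,\dots,v_{j-1}\in[B]$, used as the settings of digits $1,\dots,j-1$, select a path of network vertices between the entry and the hub of each loop of digit $j$. We call it a \emph{route}. In the plain game all routes are empty. For given values, define
\begin{align*}
H_u&=\{\vx t_u\}\cup\{\vx y_{u'}: u'<u,\ u'\equiv u\ (\mathrm{mod}\ 2)\}\cup(\text{route to }\vx t_u) &&(0\le u\le B),\\
F_u&=\{\vx f\}\cup\{\vx z_{u'}:u'<u\}\cup(\text{route to }\vx f) &&(0\le u<B).
\end{align*}
For $u\ge1$ these are the \emph{counter tangles}. Inside such a set, every vertex except the hub has exactly one successor, and every cycle passes through the hub and the entire route. Thus $H_u$ is a tangle of the leader and $F_u$ is a tangle of the follower.

\section{Analysis}

We show that the only step ever available is the one that advances the counter. We then derive the bounds for each algorithm.

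\subsection{Progression of the counter}

A \emph{state} is a sequence $c=(c_1,\dots,c_r)$ with $1\le r\le k$ and $c_1,\dots,c_{r-1}\in[B]$, in which either $c_r\in\{\half,\frac32,\dots,B-\half\}$, or $r=k$ and $c_r\in[B]$. There are more than $B^k$ states, and we order them lexicographically. For $k=B=2$ the progression is
\[
(0,0),\ (0,\half),\ (0,1),\ (0,\tfrac32),\ (\half),\ (1,0),\ (1,\half),\ (1,1),\ (1,\tfrac32),\ (\tfrac32).
\]
The paths and routes selected by the integer entries of $c$ are called \emph{current}. From now on, $H_u$ and $F_u$ are taken with current routes.

\begin{definition}
A decomposition \emph{represents} $c$ if there is a family $\mathcal K$ of counter tangles such that every knot lies in a member of $\mathcal K$ whose player is its colour, and the following hold in each digit $i\le r$.
\begin{enumerate}
\item[(R1)] If $v=\lceil c_i\rceil$ is positive, then $H_v\subseteq Z_{h_v}$. If moreover $c_i=v$, then $F_v\subseteq Z_{l_v}$.
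\item[(R2)] Each member of $\mathcal K$ in digit $i$ whose route is current is an $H_u$ with $u\le\lceil c_i\rceil$ or an $F_u$ with $u\le\lfloor c_i\rfloor$.
\end{enumerate}
\end{definition}

Fix a decomposition $\rho$ that represents $c$. We determine it band by band. Let $W_1$ be the root loop. If $c_{j-1}=v$ is an integer, let $W_j$ be the tangle $H_{v+1}$ of digit $j-1$. This is the tangle that waits for digit $j$ to finish. Let $G_j$ consist of
\begin{itemize}
\item the set $W_j$;
\item all vertices of the digits $j,\dots,k$, including their networks;
\item the current paths, in the networks of digits below $j$, of the loops of digits $j,\dots,k$.
\end{itemize}
Here and later, digits are compared by index. Note that $G_1=V$ and $G_{k+1}=W_{k+1}$.

In the next three lemmas we fix $j\le r$ and \emph{assume that $G_j$ is the set of vertices of level below $P_{j-1}$}. We work in this subgame and ignore edges that leave it. Vertex names refer to digit $j$, whose leader is $\alpha$.

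A vertex is \emph{deep} if it lies in a network of a digit below $j$, on the current path of a loop of a digit above $j$. Consider a loop of player $\beta$ that lies in digit $j$ or is the loop of $W_j$. Loops of one class are at least two digits apart. So in each network that this loop traverses, $G_j$ contains only its current path and deep vertices of $\beta$-loops. By (N1):
\begin{quote}
$(*)$ Apart from the edges along the route, every edge out of its current route goes from a $\beta$-vertex to a deep vertex, and every edge into it comes from a deep $\ob$-vertex.
\end{quote}

We call the following vertices \emph{fresh}:
\begin{itemize}
\item the root entry $\vx r'$, and the spokes $\vx y_{B-1},\vx y_B,\vx z_{B-1}$ of the digits above $j$;
\item in digit $i\in\{j-1,j\}$, the spokes $\vx y_u$ with $u\ge\lceil c_i\rceil-1$ and $\vx z_u$ with $u\ge\lfloor c_i\rfloor$.
\end{itemize}
Those of the first kind lie in no counter tangle. By (R2), those of the second kind lie in no member of $\mathcal K$ with a current route. The next lemma is the reason why old tangles do not help.

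\begin{lemma}\label{lem:barrier}
Let $q$ be a level and $\beta=q\bmod2$. Let $R\subseteq G_j$ consist of vertices of level at most $q$ and priority below $q$. Suppose that
\begin{enumerate}
\item[(i)] every vertex of $R$ has a successor in $R$, and no $\beta$-vertex of $R$ has one in $Z_q\setminus R$;
\item[(ii)] every hub in $R$ has a fresh successor in $R$;
\item[(iii)] $R$ contains all deep vertices or none.
\end{enumerate}
Then $R\cap Z_q=\emptyset$.
\end{lemma}
\begin{proof}
Suppose that $X=R\cap Z_q$ is nonempty. It contains no top. By (i), $\sigma$ maps its $\beta$-vertices into $X$. By (D2), all successors in $R$ of its $\ob$-vertices lie in $X$. So every vertex of $X$ has a support edge into $X$, and a bottom strongly connected component $C$ of the support graph on $X$ is a knot. Let $T\in\mathcal K$ be a $\beta$-tangle containing $C$. Every successor in $R$ of a $\ob$-vertex of $C$ lies in $C$, and hence in $T$.

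Since $C$ contains a cycle, it contains the hub and the route of $T$. The hub is a $\ob$-vertex, so by (ii) $T$ contains a fresh vertex. Hence $T$ belongs to digit $j-1$ or $j$, and its route is not current. In some network its path $\pi'$ differs from the current path $\pi$ of the same line.

The two paths have the same ends, $\pi$ has no chord, and $\pi'\subseteq G_j$. So $\pi'$ contains a deep vertex. Let $x$ be the last one. The next vertex of $\pi'$ lies on $\pi$, so $x$ is a $\ob$-vertex by $(*)$. The successor of $x$ on its own current path is deep. It lies in $R$ by (iii), and hence in $T$. Thus $x$ has two successors in $T$, which is impossible on a route.
\end{proof}

\begin{lemma}\label{lem:integer}
Let $c_j=v$ be an integer. Then $G_{j+1}$ is the set of vertices of level below $P_j$, every region in band $j$ has an open top, and $\rho(\vx y_u)=h_u$ for $u\ge v$.
\end{lemma}
\begin{proof}
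We define labels on $G_j$ and show that, within the band, they are the levels.

\emph{The labels.} Give $G_{j+1}$, which contains $H_{v+1}$, the label $0$. Give $W_j$ the label $l_{B-1}$. Assign further labels as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Label & Vertices\\
\midrule
$h_u$, for $u>v$ & $\vx h_u,\ \vx y_u$\\
$l_u$, for $u>v$ & $\vx l_u,\ \vx z_u$\\
$h_v$ & $\vx h_v,\ \vx y_v,\ H_v,\ \vx l_{v-1},\dots,\vx l_0$\\
$l_v$ & $\vx l_v,\ \vx z_v,\ F_v,\ \vx h_{v-1},\dots,\vx h_0$\\
\bottomrule
\end{tabular}
\end{center}
The colour of a positive label is its parity. A gate takes the highest label of its owner's colour among its successors, or their lowest label if there is no such label. Then $\vx g_{\beta,u}$ has colour $\beta$ exactly when $u=v$, and so $\vx s_{\beta,S}$ has colour $\beta$ exactly when $v\in S$. Call a network vertex $x$ of digit $j$ \emph{disabled} if $v\notin\on(x)$. It takes the label of its gate, whose colour is the owner of $x$. All of $G_j$ is now labelled.

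\emph{The labels satisfy (D1).} We go through the vertices.
\begin{itemize}
\item The hub to which a flag points has a label at most that of the flag. The flag $\vx l_{u+1}$ has the label of $\vx l_u$ or has colour $\oa$.
\item The hubs $\vx t_v$, $\vx t_{v+1}$ and $\vx f$ have the same labels as their spokes $\vx y_v$, $\vx y_{v-1}$ and $\vx z_v$, respectively. A spoke with a positive label has the colour opposite to the owner of its hub.
\item A spoke of index $u\ge v$ has the label of its flag, and the entry and route of its loop have no higher label. A spoke of index $u<v$ has the label of its successor in the loop, and its flag, if any, has the colour opposite to its owner. The gate $\vx k_\oa$ has colour $\oa$, and the edges (E4) lead to label $0$.
\item On the routes of digit $j$ and on $W_j$, every vertex has a successor with the same label. By $(*)$, every successor with a different label has label $0$.
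\item Gates satisfy (D1) by definition. A disabled $\beta$-vertex has the label of its gate. Its other successors have label $0$ or are disabled $\ob$-vertices, of colour $\ob$.
\item The remaining vertices have label $0$, and each has a successor with label $0$. Their edges to positive labels are the edges (E2) and (E3) into digit $j$, edges to disabled vertices, the edges into routes described in $(*)$, and the edge from $\vx h_B$ of digit $j+1$ to $\vx t_v$. Each ends in the colour opposite to the owner of its source.
\end{itemize}

\emph{The labels are the levels.} Let $q$ be in the band, and suppose that levels and labels agree above $q$. We first show that all vertices labelled $q$ lie in $Z_q$. This is immediate for the flag of priority $q$, if it has this label. For $v\ge1$, the sets $H_v$ and $F_v$ are covered by (R1). The other vertices in the table follow from left to right by Lemma~\ref{lem:prop}. For $H_0$ and $F_0$ we take the hub first and then the route backwards, using $(*)$. For $W_j$ we take the entry, the other spokes, the hub, and the route backwards. The gates and the disabled vertices come last.

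Conversely, apply Lemma~\ref{lem:barrier} to the set $R$ of vertices with a label below $q$. Condition (i) follows from (D1) for the labels. Every hub has a fresh successor with the same label. For digit $j$ these were listed above, for $W_j$ we take its spoke of largest index (or $\vx r'$), and the later digits have label $0$ throughout. This gives (ii). Deep vertices have label $0$, which gives (iii). So $Z_q$ is exactly the set labelled $q$.

The regions of the band therefore have the tops $\vx h_u$ and $\vx l_u$ with $u\ge v$. Each of these points to a hub of lower level, and $\vx h_u$ has no other successor in $G_j$. So they are open.
\end{proof}

\begin{lemma}\label{lem:half}
Let $c_j=v-\half$. Put $T=F_v$ if $v<B$, and $T=W_j$ if $v=B$. Then $T$ is the set of vertices of level below $P_j$, every region in band $j$ has an open top, and $\rho(\vx z_u)=l_u$ for $v\le u<B$.
\end{lemma}
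\begin{proof}
In both cases $T$ belongs to $\oa$.

\emph{The flags when $v<B$.} Take the labels that the previous proof defines for the value $v$. Its argument applies unchanged to the levels $q\ge h_v$, since it does not use (R1) for $F_v$ there. Let $G'$ be the subgame below $h_v$, and let $A$ be the ordinary $\oa$-attractor of $\vx l_v$ in $G'$. It contains $\vx z_v$, and also $W_j$ if $v=B-1$. We have $A\subseteq Z_{l_v}$ by Lemma~\ref{lem:prop}.

As the labels satisfy (D1), the set $A$ contains no vertex labelled $0$. It also avoids $F_v$: every vertex of $F_v$ has a successor in $F_v$, and the other successors in $G'$ of its $\oa$-vertices have label $0$. Lemma~\ref{lem:barrier} now applies to $q=l_v$ and $R=G'\setminus A$, with $\vx z_{v-1}$ as the fresh successor of $\vx f$. So $Z_{l_v}=A$. Hence $\vx f$, $\vx t_{v+1}$ and $\vx h_{v-1}$ lie below $l_v$, and $\vx h_{v-1}$ is a top. Put $\lambda=h_{v-1}$.

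\emph{The flags when $v=B$.} By (R1), the hub $\vx t_B$ has level $h_B$. Lemma~\ref{lem:prop} gives this level in turn to $\vx l_{B-1},\dots,\vx l_0$, to $\vx z_{B-1}$, to $\vx f$, and to all $\vx h_u$. Put $\lambda=h_B$.

\emph{The later digits.} Call a vertex \emph{captured} if it has colour $\alpha$ and level at least $\lambda$. In both cases, the flags $\vx l_u$ with $u<v$ and $\vx h_u$ with $u\ge v-1$ are captured. We apply Lemma~\ref{lem:prop} repeatedly. All gates $\vx g_{\oa,u}$ and the gate $\vx g_{\alpha,v-1}$ are captured. So are $\vx k_\oa$ and $\vx k_\alpha$, then $\vx y_{-1}$ and $\vx y_0$, then all $\vx y_u$, and then $\vx t_0$ and $\vx t_1$.

Suppose that $\vx k_0,\vx k_1,\vx t_0,\vx t_1$ are captured in some digit. In the next digit, the hubs and spokes owned by $\alpha$ are captured through (E3). The other hubs then have only captured successors. So all hubs of that digit are captured, then all its flags, and then all its gates. By induction this holds in every digit above $j$.

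Next, the deep vertices of $\oa$-loops are captured, by backward induction from the hubs. For an $\alpha$-vertex, its next vertex on the way to the hub suffices. The further successors of an $\oa$-vertex lie on later lines by (N1), so they too are deep vertices of $\oa$-loops.

\emph{The set $T$.} An edge leaving $T$ either goes from an $\oa$-vertex to a captured flag or captured deep vertex, or goes from $\vx f$ to some $\vx z_u$ with $u\ge v$, which has colour $\oa$. So it ends in the colour opposite to the owner of its source. Let $q$ be the highest level in $T$. If $q$ exceeded the priority of the hub of $T$, then Lemma~\ref{lem:barrier} with $R=T$ would give a contradiction. Hence $T$ lies below $P_j$.

All flags and hubs outside $T$ lie in band $j$. So do all predecessors of $T$ outside $T$, which are flags, spokes $\vx z_u$ with $u\ge v$, or captured deep vertices. From a vertex below $P_j$ and outside $T$, (D1) would give an infinite path below $P_j$. This path could neither enter $T$ nor meet a hub or flag, which is impossible.

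\emph{The regions of the band.} If $v=B$, all hubs and flags in the band have level $h_B$. If $v<B$, then every $\vx h_u$ is a top, as its only successor has a level below $h_u$. Every other hub or flag in the band is captured or has a level $l_u$ with $u\ge v$. In both cases, every hub and flag in the band lies in a region with a top. A region without a top would contain a cycle by (D1) and (D2), and hence a hub or a flag. So every region of the band has a top. Each top is a flag that points to a hub of lower level, and is open as before.
\end{proof}

Associate a state with each counter tangle of digit $j$, for the values $v_1,\dots,v_{j-1}$:
\[
H_u\mapsto(v_1,\dots,v_{j-1},u-\half),\qquad F_u\mapsto(v_1,\dots,v_{j-1},u,0,\dots,0).
\]

\begin{lemma}\label{lem:step}
Let $\rho$ represent a state other than the last one. Its lowest region is the counter tangle $T$ associated with the next state. This is the only closed region and the only tangle that a round can learn. The lowest level of an escape of $T$ is $h_u$ if $T=H_u$, and $l_u$ if $T=F_u$.
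\end{lemma}
\begin{proof}
Start from $G_1=V$ and apply Lemma~\ref{lem:integer} to the integer entries of the state in turn. If all $k$ entries are integers, what remains is $T=W_{k+1}$. Otherwise Lemma~\ref{lem:half} leaves $T=F_v$ or $T=W_r$. In each case $T$ is associated with the next state. Every region outside $T$ has a single top, which is open.

By Lemma~\ref{lem:barrier} with $j=r$ and $R=T$, no level in $T$ exceeds the priority of its hub. By Lemma~\ref{lem:prop} in the subgame $T$, all of $T$ has this level. So $T$ is a closed region whose only top is the hub. A learned tangle must contain the hub, hence all its successors in $T$, and hence all of $T$.

Let $T$ belong to digit $j$. By $(*)$, its escapes in $G_j$ are the spokes of its loop with index at least $u$. Their levels are given by Lemmas~\ref{lem:integer} and~\ref{lem:half}. All other escapes lie above band $j$.
\end{proof}

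\subsection{Priority promotion}

\begin{lemma}\label{lem:pprun}
With or without networks, priority promotion performs at least $B^k$ promotions before it finds a dominion.
\end{lemma}
\begin{proof}
We show that successive decompositions represent successive states. The first has no knots, so it represents $(0,\dots,0)$. In each step, Lemma~\ref{lem:step} determines the promotion. The promoted tangle reaches the level that (R1) requires for the next state. All other tangles that (R1) requires are already in higher regions, which do not change.

For each digit $i$, let $\mathcal K$ contain its tangles promoted since the last earlier decomposition in which band $i$ was empty, or since the start if there is none. By Lemma~\ref{lem:ppknots}, this family covers all knots. The values of the digits below $i$ change only by passing through a state with a half-integer in one of these digits. In such a state band $i$ is empty, by Lemma~\ref{lem:half}. So if digit $i$ occurs in the new state, all its members of $\mathcal K$ were promoted under the present values of the earlier digits. This gives (R2).
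\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pp}]
A digit of the plain game has $6B+8$ vertices and $O(B)$ edges. For $B=4$ we get $n=32k+2$, and at least $4^k=2^{(n-2)/16}$ promotions.
\end{proof}

\subsection{Tangle learning}

\begin{lemma}\label{lem:tlrun}
In the game with networks, tangle learning takes at least $B^k$ rounds, each learning a new tangle, before it finds a dominion.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of known tangles. It covers all knots, as noted in Section~\ref{sec:tl}. The first decomposition represents $(0,\dots,0)$. By Lemma~\ref{lem:step}, each round learns exactly the tangle associated with the next state. Lemma~\ref{lem:progress} then gives (R1) for that state, as in the previous proof. By (N2), a route determines the values of all earlier digits. So a known tangle with a current route was learned under the present values of these digits, which gives (R2).
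\end{proof}

For the upper bound we refine the observation that regions grow lexicographically, which is also why priority promotion terminates~\cite{PP}.

\begin{lemma}\label{lem:upper}
Give the vertices positive weights $w$, and let $s\ge1$. If at most $N$ vertex sets of tangles have weight at most $s$, then a phase has at most $(N+1)(n+1)^{w(V)/s}$ rounds.
\end{lemma}
\begin{proof}
For each round but the last, take $T$ and $p$ from Lemma~\ref{lem:progress}. Call the round \emph{light} if $w(T)\le s$ and \emph{heavy} otherwise. The vertex sets of these tangles are distinct, so there are at most $N$ light rounds.

To a decomposition assign the vector of the numbers $\lfloor w(Z_q)/s\rfloor$, indexed by the priorities $q$ in decreasing order. A heavy round preserves the entries above $p$ and increases the entry at $p$. So it increases the vector lexicographically. The vector has at most $n$ entries, and their sum is at most $w(V)/s$. There are at most $M=(n+1)^{w(V)/s}$ such vectors, so at most $M-1$ heavy rounds occur in a row. The bound $(N+1)M$ follows.
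\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tl}]
\emph{Upper bounds.} There are at most $n$ phases. A round learns at most $n$ tangles, and takes time polynomial in $n$ and the number of known tangles. So it suffices to bound the rounds of one phase.

With unit weights, Lemma~\ref{lem:upper} applies with $N=n^s$. Taking $s=\lceil\sqrt n\rceil$ gives $n^{O(\sqrt n)}$ rounds.

Now weigh each vertex by its out-degree, so that $w(V)=m$. A tangle is strongly connected. Its vertex set can therefore be recovered by a graph search from one of its vertices, given one bit per scanned edge that says whether the target is in the tangle. So we may take $N=n2^s$. The choice $s=\lceil\sqrt{m\log(n+1)}\rceil$ gives $2^{O(\sqrt{m\log n})}$ rounds, and $n\le m$.

\emph{Lower bounds.} With the networks of Lemma~\ref{lem:networks}(a), a digit has $O(k)$ network vertices, at most as many additional gates, and $O(B)=O(k)$ other vertices. The game has $O(k^2)$ vertices, so for given $n$ we may take $k=\Theta(\sqrt n)$. Lemma~\ref{lem:tlrun} gives $B^k=n^{\Omega(\sqrt n)}$ tangles.

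With the networks of Lemma~\ref{lem:networks}(b), take $k=B=2^b$. A digit has $O(kb)$ edges at its network vertices, $O(b)$ gates $\vx s_{\beta,S}$ with at most $B$ outgoing edges each, and $O(B)$ other edges. The game has $O(k^2\log k)$ edges, so for given $m$ we may take $k=\Theta(\sqrt{m/\log m})$. Lemma~\ref{lem:tlrun} gives $2^{k\log k}=2^{\Omega(\sqrt{m\log m})}$ tangles.
\end{proof}

\section{Discussion}

For the recursive algorithm, Friedmann~\cite{Rec} gave games of linear size that require exponential time. Gazda and Willemse~\cite{GW} sharpened the bound, and Benerecetti, Dell'Erba and Mogavero~\cite{Robust} made it robust against memoization. This is why we have not treated that algorithm. Exponential families are also known for the basic promotion policies~\cite{PP,DP}. The Two Counters games~\cite{TC} gave the first published superpolynomial bounds for delayed promotion and for tangle learning. The solver collection \textsc{Oink}~\cite{Oink} also includes generators aimed at individual solvers, delayed promotion among them, but we know of no published analysis of that generator.

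Theorems~\ref{thm:tl} and~\ref{thm:pp} separate the two approaches. Keeping only the present regions leaves the worst case exponential in $n$, under each of the five promotion policies. Keeping all tangles lowers it to $n^{\Theta(\sqrt n)}$. By Lemma~\ref{lem:pprun}, the games of Theorem~\ref{thm:tl} force the same lower bounds on priority promotion. Up to the constant in the exponent, $n^{\Omega(\sqrt n)}$ is thus the best lower bound that can hold for both.

We have not determined that constant. The lower bounds also do not cover preprocessing, or solvers that search for further tangles inside open regions. For example, an exhaustive search for small dominions finds the root loop immediately.

\end{document}
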